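\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand\theequation{\arabic{section}.\arabic{equation}}

\begin{document}

\title{Distance and rate of long codes with partial locality for several erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Long codes with partial locality}
\institute{}
\maketitle

\begin{abstract}
We study codes in which any $\tau\ge2$ positions from a prescribed set are determined by at most $r$ other positions, with $\tau$ and $r$ fixed and the length tending to infinity. First, we prove a Singleton-type bound for arbitrary codes. When all positions are protected and $r$ is large, it improves the bound of Rawat, Mazumdar and Vishwanath for cooperative locality, raising the cost of locality by a factor of up to $2-1/\tau$. Next, for linear codes with $\tau\geq 4$ and large $r$, we raise the factor in the rate bound to $2-o(1)$. Finally, we construct codes over large fields. For fixed $\tau$, unrestricted alphabet and $r\to\infty$, these results determine the best asymptotic rate up to $o(1/r)$ in three cases: all positions protected and relative distance at least $\tau^{-2}$; $\tau=2$ with no distance requirement; and linear codes with $\tau\ge4$ and no distance requirement.

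\vspace{0.1in}\noindent\textbf{\em Key words:} Locally recoverable codes, partial locality, cooperative locality, minimum distance, asymptotic rate.
\end{abstract}

\setcounter{equation}{0}
\section{Introduction}\label{intro}
The usual distance bounds for locally recoverable codes fix the symbols of one repair set after another and then apply the Singleton bound. If $\tau$ erasures are repaired from $r$ symbols, this method charges about $\tau/r$ redundant symbols per position. Codes on graphs of large girth use about $2\tau/r$~\cite{rmv}. The best possible rate and distance in this model are listed as open problems in the survey~\cite{balaji}. We show that for long codes and large $r$, the graph codes are optimal to first order in $1/r$ in several cases.

The paper is organized as follows. In Section~\ref{sec_dist}, we bound the minimum distance of arbitrary long codes with partial locality (Theorem~\ref{main_thm}), improving Theorem~1 of Ganesan~\cite{gan} and, for large $r$, the bound of~\cite{rmv}. In Section~\ref{sec_lin}, we prove a stronger rate bound for long linear codes with $\tau\ge4$ and large $r$ (Theorem~\ref{lin_thm}). In Section~\ref{sec_con}, we construct codes over large fields (Theorem~\ref{con_thm}) and state where the bounds meet and where a gap remains (Corollary~\ref{cor_rate}).

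\setcounter{equation}{0}
\section{Minimum distance of codes with partial locality}\label{sec_dist}
The tradeoff between distance and locality for one erasure is due to Gopalan et al.~\cite{gop}; see~\cite{for} for non-linear codes. Rawat, Mazumdar and Vishwanath~\cite{rmv} introduced \emph{cooperative locality}, in which any $\tau$ positions are determined by $r$ others. For $r\ge\tau$ they proved that
\begin{equation}\label{rmv_bd}
d\le n-k+1-\tau\left(\lceil k/r\rceil-1\right).
\end{equation}
Refinements through generalized Hamming weights appear in~\cite{agw}. Ganesan~\cite{gan} required locality only on a set of $\theta$ positions and obtained $d\le n-k+1-T\tau$. There $T$ is the largest integer with $Tr\le k-1+\theta-n$ and $Tr+\Delta(Tr)\le\theta-\tau+1$, where $\Delta(w)=q^w$ for linear codes and $\Delta(w)=q^{q^w}$ in general. In particular $T=O(\log n)$. Sharp rate bounds are known for sequential recovery~\cite{plk,song,bkk}, but that model limits the helpers of each erasure separately.

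We use the definitions of~\cite{gan}. Let $[n]=\{1,\ldots,n\}$. An $(n,k)$-code is a set ${\cal C}$ of $q^k\geq 2$ words of length $n$ over an alphabet of size $q$, and $d$ denotes its minimum Hamming distance. A set of positions $F$ \emph{determines} a set $P$ if any two codewords that agree on $F$ also agree on $P$.

\begin{definition}
Let $\Theta\subseteq[n]$. A code has $(\Theta,\tau,r)$-local correction capability if every $P\subseteq\Theta$ of size $\tau$ is determined by a set of at most $r$ positions outside $P$.
\end{definition}

For $\sigma,\delta\in[0,1]$, let $x$ be the unique solution in $[0,1]$ of $(1-x)(1-\sigma x)=\delta$, and put $\psi(\sigma,\delta):=(1+\sigma)x$. The function $\psi$ is continuous, $\psi\ge1-\delta$ and $\psi(1,\delta)=2(1-\sqrt\delta)$. With $y_+:=\max(y,0)$, define
\begin{align*}
\Lambda(\sigma,\delta)&:=\min\left\{\left(2-\tfrac1\tau\right)\sigma,\;\psi\left(\left(\sigma-\tfrac1\tau\right)_+,\delta\right)\right\},\\
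\Lambda_1(\delta)&:=\begin{cases}2(1-\sqrt\delta)&\text{if }\delta\ge\tau^{-2},\\ 2-\frac1\tau-\tau\delta&\text{if }\delta\le\tau^{-2}.\end{cases}
\end{align*}

\begin{theorem}\label{main_thm}
Let $\tau,r\ge2$, $\epsilon>0$ and $n\ge n_0(\tau,r,\epsilon)$. Let ${\cal C}$ be an $(n,k)$-code over any alphabet with $(\Theta,\tau,r)$-local correction capability. If $\sigma,\delta\in[0,1]$ satisfy $\#\Theta\ge\sigma n$ and $d\ge\delta n$, then
\begin{equation}\label{main_bd}
\frac kn\le1-\delta-\frac{\tau}{r+\tau^2}\,\Lambda(\sigma,\delta)+\epsilon .
\end{equation}
If $\Theta=[n]$, then $\Lambda(\sigma,\delta)$ may be replaced by $\Lambda_1(\delta)$.
\end{theorem}

Taking $\sigma=\#\Theta/n$ and $\delta=d/n$ gives the Singleton form
\[d\le n-k-\frac{\tau\Lambda(\sigma,\delta)}{r+\tau^2}\,n+o(n).\]
For fixed $\sigma>0$ and $\delta<1$, the cost of locality is thus linear in $n$, in place of the logarithmic cost in~\cite{gan}.

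For $\Theta=[n]$, the bound~(\ref{rmv_bd}) reads $k/n\le1-\delta-\frac{\tau}{r+\tau}(1-\delta)+o(1)$. Since $\Lambda_1(\delta)>1-\delta$ for every $\delta<1$, Theorem~\ref{main_thm} is stronger once $r$ is large in terms of $\tau$ and $\delta$. At $\delta=0$ it is stronger for all $r>\tau(\tau-1)$. Some condition on the length is necessary, because an MDS code of length $r+\tau$ and dimension $r$ meets~(\ref{rmv_bd}).

The proof has three parts. We first show that in a long code, almost every position has locality $r/\tau$. This uses a variant of the sunflower argument of Erd\H os and Rado~\cite{er}. We then build a chain of repair sets that covers most positions twice, by an exchange modelled on Lemma~11 of Song and Yuen~\cite{song}. Finally, we pass to a random subchain. Averaging over subfamilies of checks was used for two sequential erasures by Prakash, Lalitha and Kumar~\cite{plk}.

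\subsubsection*{Proof of Theorem~\ref{main_thm}}
We begin with two lemmas, which are used again in Section~\ref{sec_lin}.

\begin{lemma}\label{kernel}
Let $s,L\ge1$ be integers and let ${\cal F}$ be a family of subsets, each of size at most $s$, of a finite set. Let $Z$ contain each element independently with probability $\eta$. There is a non-random set ${\cal N}$ of size at most $s(sL)^s$ for which the following holds with probability at least $1-(sL)^s(1-\eta^s)^L$: for every $F\in{\cal F}$ there is $F'\in{\cal F}$ with $F'\setminus Z\subseteq F\cap{\cal N}$.
\end{lemma}

\begin{proof}
A \emph{blocker} is a set of size at most $sL$ that meets every member of ${\cal F}$. A \emph{kernel} is an inclusion-minimal set that meets every blocker and has size at most $s$. Every $F\in{\cal F}$ meets all blockers and so contains a kernel. Each kernel can be built from the empty set in at most $s$ steps, by taking the first blocker not yet met and adding one of its elements. Hence there are at most $(sL)^s$ kernels. Let ${\cal N}$ be their union.

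Fix a kernel $K$ and choose $F_1,\ldots,F_L\in{\cal F}$ in turn, with $F_i$ disjoint from $(F_1\cup\cdots\cup F_{i-1})\setminus K$. This is possible because the latter set has size at most $sL$ and misses $K$, so it is not a blocker. The sets $F_i\setminus K$ are disjoint. With probability at least $1-(1-\eta^s)^L$ one of them lies in $Z$, and then $F_i\setminus Z\subseteq K$. A union bound over the kernels finishes the proof.\qed
\end{proof}

\begin{lemma}\label{graded}
Let ${\cal C}$ have $(\Theta,\tau,r)$-local correction capability, let $\epsilon\in(0,1)$ and let $n$ be large in terms of $\tau,r,\epsilon$. There are $Z\subseteq[n]$ with $\#Z\le\epsilon n$ and integers $f(1),\ldots,f(\tau)\ge0$ with the following properties.

(a) $f(j_1)+\cdots+f(j_l)\le r$ whenever $j_1+\cdots+j_l\le\tau$.

(b) Every $P\subseteq\Theta\setminus Z$ of size $j\in[\tau]$ lies in a set $B(P)\subseteq[n]\setminus Z$ of size at most $f(j)+j$ such that $Z\cup(B(P)\setminus P)$ determines $P$.
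\end{lemma}

\begin{proof}
If $\#\Theta\le\epsilon n$, take $Z=\Theta$ and $f=0$. Otherwise, for $P\subseteq\Theta$ with $1\le\#P\le\tau$, let ${\cal F}_P$ consist of the sets of at most $r$ positions outside $P$ that determine $P$. This family is non-empty. Apply Lemma~\ref{kernel} to each ${\cal F}_P$ with $s=r$, $\eta=\epsilon/4$ and $L=\lceil\log^2n\rceil$, obtaining sets ${\cal N}(P)$. By a union bound and Markov's inequality, a single set $Z_0$ of size at most $\epsilon n/2$ satisfies the conclusion for all $P$.

For $H\supseteq Z_0$ put
\[f_H(j):=\max_{P\subseteq\Theta\setminus H,\;\#P=j}\;\min_{F\in{\cal F}_P}\#(F\setminus H),\]
an empty maximum being $0$. These numbers lie in $\{0,\ldots,r\}$ and do not increase with $H$. Let $h:=\tau(\tau+r(rL)^r)$. Starting from $Z_0$, add at most $h$ positions whenever this lowers some $f_H(j)$. After at most $\tau r$ steps we stop at a set $Z$, and $\#Z\le\epsilon n/2+\tau rh\le\epsilon n$. Then $f:=f_Z$ satisfies (b).

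For (a), we may assume that every $f(j_i)$ is positive. Let $H_0:=Z$. Given $H_{i-1}$, choose $P_i\subseteq\Theta\setminus H_{i-1}$ attaining $f_{H_{i-1}}(j_i)$ and put $H_i:=H_{i-1}\cup P_i\cup{\cal N}(P_i)$. At most $h$ positions are added in all, so $f_{H_{i-1}}(j_i)=f(j_i)$. Take $F\in{\cal F}_{P_1\cup\cdots\cup P_l}$. Then $F\in{\cal F}_{P_i}$, so some $F_i'\in{\cal F}_{P_i}$ satisfies $F_i'\setminus Z_0\subseteq F\cap{\cal N}(P_i)$. Therefore
\[f(j_i)\le\#(F_i'\setminus H_{i-1})\le\#\left(F\cap(H_i\setminus H_{i-1})\right).\]
Summing over $i$ gives (a).\qed
\end{proof}

\paragraph{Chains.}
Fix $Z$ as in Lemma~\ref{graded}. Let $n':=n-\#Z$, $\Theta':=\Theta\setminus Z$ and $a:=(r+\tau)/\tau$. We call $B(P)$ a \emph{single} if $\#P=1$ and a \emph{$\tau$-block} if $\#P=\tau$. By (a), their sizes are at most $a$ and $\tau a$ respectively.

A \emph{chain} is a sequence $B(P_1),\ldots,B(P_l)$ of such blocks in which each $P_i$ is disjoint from all earlier blocks. Its \emph{value} is $N:=\sum_i\#P_i$. Any subsequence of a chain is a chain. If $u$ positions outside $Z$ lie in no block of the chain, then
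\begin{equation}\label{chain_bd}
k\le n-N-\min(u,d-1).
\end{equation}
Indeed, take a set $S$ of $n-\min(u,d-1)$ positions containing $Z$ and all the blocks. Then $S$ determines the codeword, and $S\setminus\bigcup_iP_i$ determines $P_1,P_2,\ldots$ in turn.

Start with the empty chain and repeatedly apply one of two moves, giving priority to the first.
\begin{enumerate}
\item If $x\in\Theta'$ lies in no block, append $B(\{x\})$.
\item If some single contains a set $P\subseteq\Theta'$ of $\tau$ positions that lie in no other block, delete this single and append $B(P)$.
\end{enumerate}
Each move gives a chain of larger value, so the process stops. Suppose that the final chain has $m$ singles and $t$ $\tau$-blocks.

Give a position outside $Z$ the \emph{type} $(i,j)$ if it lies in $i$ singles and $j$ $\tau$-blocks. At most $(\tau-1)m$ positions of $\Theta'$ have type $(1,0)$, and we relabel them as $(2,0)$. Now no position of $\Theta'$ has type $(0,0)$ or $(1,0)$. Write $\langle\cdot\rangle$ for the average over the $n'$ positions outside $Z$. Let $vn'$ be the number of positions of $\Theta'$ with $i=0$, and put
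\[b:=a+\tau-1=\frac{r+\tau^2}{\tau},\qquad\alpha:=\frac{bm}{n'},\qquad\beta:=\frac{b\tau t}{n'}.\]
Then
\begin{equation}\label{types}
\langle i\rangle\le\alpha,\qquad\langle j\rangle\le\beta,\qquad v\le\beta/\tau.
\end{equation}
For the last inequality, note that singles covered $\Theta'$ before the second move was first used. So a position of $\Theta'$ with $i=0$ lies in one of the $t$ deleted singles.

Keep each single with probability $p_1$ and each $\tau$-block with probability $p_2$, independently. The resulting chain has $\mathbb EN=Yn'/b$ and $\mathbb Eu\ge Un'$, where
\[Y(p_1,p_2):=p_1\alpha+p_2\beta,\qquad U(p_1,p_2):=\langle(1-p_1)^i(1-p_2)^j\rangle .\]
There are at most $n$ blocks, and each changes $N$ and $u$ by at most $r+\tau$. Both variances are therefore $O(n)$, and some outcome has both quantities within $o(n)$ of their means.

Since $\Lambda$ is uniformly continuous and $\epsilon$ is arbitrary, we may lower $\sigma$ to $(\sigma-\epsilon)_+$ and assume that $\#\Theta'\ge\sigma n'$. By~(\ref{chain_bd}), it now suffices to find $p_1,p_2$ with $U\ge\delta$ and $Y\ge\Lambda$, or $Y\geq\Lambda_1$ when $\Theta=[n]$.

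\paragraph{General $\Theta$.}
We may assume that $\sigma>0$. Put $\omega:=\alpha+\beta$ and $s:=(\sigma-1/\tau)_+$, and let $c$ be the fraction of positions with $i+j\ge1$. From~(\ref{types}) we have $\alpha\ge\sigma-v$ and $\langle i+j\rangle\ge2\sigma-v$. Hence
\begin{equation}\label{omega}
\omega\ge\sigma+(1-1/\tau)\beta\qquad\text{and}\qquad\omega\ge2\sigma-\beta/\tau.
\end{equation}
Using the first inequality if $\beta\ge\sigma$ and the second otherwise, we get $\omega\ge(2-1/\tau)\sigma\ge\Lambda$.

We also have $\omega-c\ge s$. Certainly $\omega-c\geq 0$. If $\beta\le1$, then $\omega-c\ge\langle(i+j-1)_+\rangle\ge\sigma-v\ge\sigma-1/\tau$. If $\beta>1$, then $\omega-c\ge\omega-1\ge\sigma-1/\tau$ by~(\ref{omega}).

Take $p_1=p_2=p:=\Lambda/\omega$, so that $Y=\Lambda$. If $\omega\ge2$, the inequalities of Jensen and Bernoulli give
\begin{equation}\label{jensen}
U\ge(1-Y/\omega)^\omega\ge(1-Y/2)^2=1-Y+Y^2/4.
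\end{equation}
If $\omega<2$, we use $(1-p)^l\ge1-lp+(l-1)p^2$ for integers $l\ge1$ to get
\[U\ge1-(p-p^2)\omega-p^2c=1-Y+Y^2\,\frac{\omega-c}{\omega^2}.\]
Here $\omega-c\ge\max(s,\omega-1)$, and $y/(1+y)^2$ increases to $1/4$ on $[0,1]$. So in both cases $U\ge1-Y+sY^2/(1+s)^2=(1-\xi)(1-s\xi)$, where $\xi:=Y/(1+s)$. This is at least $\delta$, because $Y\le\psi(s,\delta)$.

\paragraph{The case $\Theta=[n]$.}
Put $z:=\max(\sqrt\delta,1/\tau)$, so that $\Lambda_1=2-z-\delta/z\le2(1-\sqrt\delta)$. If $\omega\ge2$, take $p_1=p_2=\Lambda_1/\omega$ and apply~(\ref{jensen}). So let $\omega<2$. Then $U(1-z,1-z)\ge z^\omega\ge\delta$.

We claim that for $p_2=1-z$ and every $p_1\in[0,1]$,
\begin{equation}\label{tangent}
Y+U/z\ge2-z.
\end{equation}
By~(\ref{types}), it is enough to check that $ip_1+jp_2+(1-p_1)^iz^{j-1}\ge2-z$ for every type that occurs. If $j\ge1$, this follows from $(1-p_1)^i(1-p_2)^{j-1}\ge1-ip_1-(j-1)p_2$. If $j=0$, then $i\ge2$. With $y:=(1-p_1)^{i/2}$ we have $ip_1\ge2(1-y)$, and $2(1-y)+y^2/z=2-z+(y-z)^2/z$. This proves the claim.

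If $U(1,1-z)\le\delta$, then $U(p_1,1-z)=\delta$ for some $p_1$, and~(\ref{tangent}) gives $Y\ge\Lambda_1$. So suppose that $U(1,1-z)>\delta$.

If $z>1/2$, then $z=\sqrt\delta$, and~(\ref{types}) gives
\[Y(1,1-z)\ge1-v+2(1-z)v\ge2(1-z)=\Lambda_1.\]

If $z\le1/2$, keep $p_1=1$ and raise $p_2$ to $1-z+\mu$. This raises $Y$ by $\mu\beta\ge\mu v/z$. It lowers $U$ by at most $\mu v$, since only positions with $i=0$ contribute to $U$, and $y\mapsto y^j$ is $1$-Lipschitz on $[0,1/2]$. So~(\ref{tangent}) persists. As $U(1,1)=0$, some $\mu\in[0,z]$ gives $U=\delta$, and again $Y\ge\Lambda_1$.\qed

\setcounter{equation}{0}
\section{Redundancy of linear codes}\label{sec_lin}
For $\Theta=[n]$ and $r\geq\tau$, it was shown in~\cite{rmv} that the rate is at most $r/(r+\tau)$, and that graph codes reach $(r-\tau)/(r+\tau)$ when $\tau$ divides $r$. At $\delta=0$, Theorem~\ref{main_thm} shrinks this gap in redundancy from a factor $2$ to a factor $2/(2-1/\tau)$, for long codes and large $r$. In this section we close it, to first order, for long linear codes with $\tau\ge4$.

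\begin{theorem}\label{lin_thm}
Let $\tau\ge4$, $\epsilon>0$, $r\ge r_0(\tau,\epsilon)$ and $n\ge n_0(\tau,r,\epsilon)$. Every linear $(n,k)$-code with $(\Theta,\tau,r)$-local correction capability satisfies
\[n-k\ge\frac{2\tau\,\#\Theta-\epsilon n}{r}.\]
\end{theorem}

The constant $2$ arises in two ways. A position may lie in two checks of weight about $r/\tau$, as in a graph code. Or it may lie in just one. Then repairing two and four erasures inside that check needs further checks, of two and four times the weight, and these give $1+\frac12+\frac24=2$. The proof is a charging argument showing that no mixture does better.

\subsubsection*{Proof of Theorem~\ref{lin_thm}}
Fix a small $\epsilon>0$ and apply Lemma~\ref{graded}. Put $\Omega:=\Theta\setminus Z$, $M:=\#\Omega$ and $a:=(r+\tau)/\tau$. Let $W$ be the restriction of the dual code to $\Omega$. Since $\dim W\le n-k$, the theorem follows, after rescaling $\epsilon$, from
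\begin{equation}\label{goal}
a\dim W\ge(2-21\epsilon)M\qquad\text{for all }a\ge a_0(\tau,\epsilon).
\end{equation}
We may assume that $M>0$ and $a\dim W\le2M$.

Put $\phi:=(f(1)+1)/a$ and $\kappa:=(\tau-\phi)/(\tau-1)$. Then $\phi\le1\le\kappa\le2-\phi$. Let $P\subseteq\Omega$ have size $j\in[\tau]$. By linearity, there is a subspace $U(P)\subseteq W$ supported in $B(P)$ whose restriction to $P$ is a bijection onto all vectors indexed by $P$. Lemma~\ref{graded}(a) gives
\begin{equation}\label{supports}
\#\supp U(P)\le\begin{cases}\phi a&\text{if }j=1,\\ \kappa ja\le\tau a&\text{if }j\in\{2,\tau-1\},\\ \tau a&\text{if }j=\tau.\end{cases}
\end{equation}
For $j=\tau-1$, use the partition $\tau=(\tau-1)+1$. For $j=2$, partition $\tau$ into twos and at most one $1$.

\paragraph{Step 1: A first layer of checks.}
For a subspace $V\subseteq W$, split $\supp V$ into \emph{classes}: two positions are in the same class if their evaluation maps on $V$ are proportional. Define
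\[\Psi(V):=\#\supp V+\sum_{\text{classes }A}\min(\#A,\epsilon a),\qquad\Phi(V):=(\kappa+2\epsilon)a\dim V-\Psi(V).\]
When words are added to $V$, the positions of a class that lie outside their supports stay in one class. When just one word is added, the new positions of $\supp V$ form one class. Hence adding a word of weight $h$ raises $\Psi$ by at most $h+\epsilon a$. Likewise, if $\supp V=\Omega$, adding a subspace $U$ raises $\Psi$ by at most $\#\supp U$.

Fix $V$ maximizing $\Phi$. By these observations and~(\ref{supports}), we have $\supp V=\Omega$ and
\begin{equation}\label{meets}
U(P)\cap V\ne\{0\}\qquad\text{whenever }\#P\in\{2,\tau-1\}.
\end{equation}
Rescale the coordinates so that all words of $V$ are constant on each class. Call a class \emph{big} if it has more than $\epsilon a$ positions, and call the positions in the other classes \emph{small}. There are at most $M/(\epsilon a)$ big classes. If $P$ lies in a class $A$, a non-zero word in~(\ref{meets}) is non-zero on all of $A$. So every big class has size at most $\tau a$.

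For each big class $A$ and each integer $0\le h\le\lceil\tau/\epsilon\rceil$, consider the words of $V$ that are non-zero on $A$, have weight at most $\tau a$, and are non-zero in at most $h\epsilon a$ small positions. Each such word is non-zero on at most $\tau/\epsilon$ big classes. Apply Lemma~\ref{kernel} to these sets of big classes, with $\eta=\epsilon$. Take $L$ so large that, for each $A$, the probability of failure for some $h$ is at most $\epsilon$.

Let ${\cal N}(A)$ be the union of $A$ and all the classes in the resulting sets ${\cal N}$. Then $\#{\cal N}(A)\le Ka$ with $K=K(\tau,\epsilon)$. Let $Z'$ be the union of the randomly chosen classes and the classes that fail. Its expected size is at most $2\epsilon M$, and we fix an outcome with $\#Z'\le2\epsilon M$.

For $x\in\Omega\setminus Z'$, let $w(x)a$ be the least weight outside $Z'$ of a word of $W$ that is non-zero at $x$. Thus $0<w(x)\le\phi$. For a big class $A$ outside $Z'$, put $w(A):=\max_{x\in A}w(x)$. Call $A$ and its positions \emph{live} if $w(A)\ge1/2$. The \emph{demand} of a position in a live class $A$ is $2-1/w(A)$. Let $D$ be the total demand.

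Let $P$ lie in a live class $A$, with $\#P=j\in\{2,\tau-1\}$. Take a non-zero word of $U(P)\cap V$. By the choice of $Z'$, it is non-zero in at least $(w(A)-\epsilon)a$ positions that are small or lie in ${\cal N}(A)$. Therefore
\begin{equation}\label{outside}
\#\{\text{live positions of }\supp U(P)\text{ outside }{\cal N}(A)\}\le(\kappa j-w(A)+\epsilon)a.
\end{equation}

We now bound $\dim V$. Repeatedly choose a position $x_i\notin Z'$ outside the supports of the words chosen so far, with $w(x_i)$ least, and choose a word attaining $w(x_i)$. These words are independent, and their span $V'$ satisfies $\Psi(V')\le2\#Z'+\sum_i(w(x_i)+\epsilon)a$. The $i$-th word covers at most $w(x_i)a$ new positions $x\notin Z'$, each with $w(x)\ge w(x_i)$. Hence
\[\Phi(V)\ge\Phi(V')\ge\sum_i(\kappa-w(x_i))a-2\#Z'\ge\sum_{x\notin Z'}\left(\frac{\kappa}{w(x)}-1\right)-2\#Z'.\]
If $M_0$ is the number of small positions, then $\Psi(V)\ge M+M_0$. Adding the two bounds and using $a\dim V\le2M$, we obtain
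\[a\dim V\ge\frac{M_0}{\kappa}+\sum_{x\notin Z'}\frac1{w(x)}-8\epsilon M.\]
A small position contributes at least $1/\kappa+1/\phi\ge2$. Any other position outside $Z'$ that is not live contributes at least $2$. So
\begin{equation}\label{first}
a\dim V\ge2M-D-12\epsilon M.
\end{equation}

\paragraph{Step 2: Further checks.}
Call a vector \emph{flat} if it is constant on each live class. All words of $V$ are flat. We build a list of words of $W$ that is independent modulo flat vectors, and so has length at most $\dim W-\dim V$. Words are added in groups called \emph{packets}, each taken from one space $U(P)$. A packet \emph{covers} the union of the supports of its words, and it makes payments to the live positions that it covers.

For a subset $F$ of a live class, let $\pi_F$ denote restriction to $F$ modulo constants. If $P\subseteq F$ and $\#P=j\in\{2,\tau-1\}$, then $\pi_F(U(P))$ has dimension $j-1$ by~(\ref{meets}). From now on let $L:=\lceil K/\epsilon\rceil$. A \emph{$j$-batch in $F$} is a sequence of $L$ subsets $P\subseteq F$ of size $j$ for which the spaces $\pi_F(U(P))$ are independent. Call $F$ \emph{$j$-poor} if it contains no $j$-batch. Subsets of a $j$-poor set are $j$-poor. Put
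\[\gamma_j(w):=\frac{j-1}{\kappa j-w}.\]
This is increasing in $w$ and at most $1$ for $w\leq 1$. The list is built in five stages.

\begin{enumerate}
\item Let $j=\tau-1$. Visit the live classes in order of non-increasing $w(A)$. As long as the set $F$ of uncovered positions of the current class $A$ contains a $j$-batch, do the following. For each $P$ in the batch, add a packet of $j-1$ words that $\pi_F$ maps to a basis of $\pi_F(U(P))$. Each packet pays $\gamma_j(w(A))$ to each live position that it covers outside ${\cal N}(A)$. The batch also pays $1$ to each live position of ${\cal N}(A)$. Let $F_j(A)$ be the $j$-poor set of uncovered positions of $A$ at the end of its visit.
\item Repeat Stage 1 with $j=2$, keeping the existing list.
\item Add one-word packets until, modulo flat vectors, the list spans $U(P)$ for every pair $P$ in a live class. Each pays $1/(2\kappa)$ to each live position that it covers.
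\item As long as some live class contains a $\tau$-set $P$ such that the image of the list under $\pi_P$ has rank at most $1$, add $\tau-2$ words of $U(P)$ that raise this rank by $\tau-2$. This packet pays $(\tau-2)/\tau$ to each live position that it covers.
\item Add one-word packets until, modulo flat vectors, the list spans $U(P)$ for every set $P$ of size $\tau-1$ or $\tau$ in a live class. Each pays $1/\tau$ to each live position that it covers.
\end{enumerate}

Independence is preserved in Stages 1 and 2, because $\pi_F$ annihilates flat vectors and all earlier words. It is clear in the other stages. By~(\ref{outside}), a $j$-batch pays at most $L(j-1+\epsilon)a+Ka\le(1+2\epsilon)aL(j-1)$. By~(\ref{supports}), every later packet pays at most $a$ per word. Thus
\begin{equation}\label{paid}
\text{total payment}\le(1+2\epsilon)a(\dim W-\dim V).
\end{equation}
Every payment is at least $1/\tau$, and every payment in Stages 1--4 is at least $1/(2\kappa)$.

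\paragraph{Step 3: Most positions in poor sets are covered twice.}

\begin{lemma}\label{twice}
Let $j\in\{2,\tau-1\}$. Consider a moment at which, modulo flat vectors, the list spans $U(P)$ for all $j$-sets $P$ in live classes. For each live class $A$, let $G_A\subseteq A$ be $j$-poor. Suppose that every position of $G_A$ is covered by exactly one packet, and that no packet covers more than $\tau$ positions of $G_A$. If $a$ is large, then $\sum_A\#G_A\le2\epsilon M$.
\end{lemma}

\begin{proof}
Suppose not, and call $A$ \emph{bad} if $\#G_A\ge\epsilon^2a$. The other classes contribute at most $\epsilon M$ to the sum. So the number $g$ of bad classes is at least $\epsilon M/(\tau a)$. Put $\eta:=1/(2L\tau)$.

Fix a bad class $A$ and write $\pi=\pi_{G_A}$. Take a longest sequence of $j$-subsets $P\subseteq G_A$ with independent spaces $\pi(U(P))$, and let $H$ be the sum of these spaces. Since $G_A$ is $j$-poor, $\dim H<L\tau$. Let $H_0$ be the span of those elements of $H$ that have a representative of weight less than $\eta\#G_A$. Choosing a basis among these, we see that all elements of $H_0$ are constant on a common subset of $G_A$ of size at least $\#G_A/2$. Take a $j$-set $P$ in this subset.

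By maximality, some $u_A\in U(P)$ has $0\ne\pi(u_A)\in H$. The words of $U(P)$ that are constant on $P$ form a one-dimensional space, which lies in $V$ by~(\ref{meets}). So $u_A$ is not constant on $P$, and $\pi(u_A)\notin H_0$. Consequently $u_A$ differs from every constant in at least $\eta\#G_A$ positions of $G_A$.

Put $s:=\lfloor\eta\epsilon^2a/(2\tau)\rfloor$. Each packet covers at most $\tau$ positions of $G_A$. We can therefore greedily select $s$ pairs $(x,y)$ in $G_A$ with $u_A(x)\ne u_A(y)$, such that their $2s$ positions are covered by $2s$ different packets.

Mark each packet with probability $s^{-1/2}$ and retain each bad class with probability $\zeta:=s/(4\tau a)$, all independently. In each retained class $A$, choose $(x_A,y_A)$ uniformly among the selected pairs whose two packets are both marked, if there is such a pair. Given that $A$ is retained, a pair is chosen with probability $1-(1-1/s)^s\ge1/2$, and each particular pair is chosen with probability at most $1/s$.

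Consider the matrix with entries $u_A(x_{A'})-u_A(y_{A'})$, indexed by the classes $A,A'$ in which a pair was chosen. Its diagonal entries are non-zero and its expected order is at least $\zeta g/2$. Since $u_A$ has weight at most $\tau a$, the expected number of non-zero off-diagonal entries is at most $\zeta^2g\tau a/s=\zeta g/4$. Deleting one index for each such entry leaves a diagonal matrix. So the expected rank is at least $\zeta g/4$.

On the other hand, each $u_A$ is a flat vector plus a combination of listed words, and only marked packets cover the chosen positions. So the rank is at most the number of words in marked packets, whose expectation is at most $2s^{-1/2}M/a$. Hence $\zeta\epsilon/(4\tau)\le2s^{-1/2}$. As $a\to\infty$, the left side tends to a positive constant and the right side tends to $0$. This is a contradiction.\qed
\end{proof}

After Stage 3, each live class has at most one uncovered position. Discard these positions, of which there are at most $M/(\epsilon a)\le\epsilon M$. We apply Lemma~\ref{twice} twice.

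First, at the end of Stage 4, let $G_A$ consist of the remaining positions of $F_2(A)$ that are covered by exactly one packet. That packet comes from Stage 2 or 3 and has one word. It cannot cover $\tau$ positions of $G_A$, since Stage 4 would then continue. So the lemma applies with $j=2$.

Second, at the end of Stage 5, let $G_A$ consist of the remaining positions of $F_{\tau-1}(A)$ that are covered by exactly one packet. Every packet has at most $\tau-2$ words, whereas the list has rank $\tau-1$ under $\pi_P$ for every $\tau$-set $P\subseteq A$. So no packet covers $\tau$ positions of $G_A$, and the lemma applies with $j=\tau-1$.

Discard both families of sets $G_A$. In all we have discarded at most $5\epsilon M$ positions. Every remaining position of $F_{\tau-1}(A)$ is covered by at least two packets. Every remaining position of $F_2(A)$ is covered by at least two packets from Stages 1--4.

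\paragraph{Step 4: The demands are met.}
Let $x$ be a remaining position of a live class $A$. Write $w=w(A)$ and $e=1-\phi$. The demand of $x$ is
\[2-\frac1w=w-\frac{(1-w)^2}{w}\le w-e^2\le1-e.\]
If $x$ received $1$ from a batch, its demand is met. Otherwise every packet covering $x$ pays it, and there are four cases.

If $x\notin F_{\tau-1}(A)$, then $x$ was covered in Stage 1 during the visit to a class $A'$ with $w(A')\ge w$. Since $w\le\phi$ and $\tau\ge4$, it received at least
\[\gamma_{\tau-1}(w)=\frac{\tau-2}{\tau-\phi-w}\ge1-\frac{2(1-w)}{\tau-2w}\ge1-\frac{1-w}{w}=2-\frac1w.\]

If $x\in F_{\tau-1}(A)$ but $x$ was covered later in Stage 1, then two packets paid it, in total at least
\[\gamma_{\tau-1}(1/2)+\frac1\tau\ge1-\frac{1/2+e}{\tau-3/2}+\frac1\tau\ge1-e.\]

If $x$ was not covered in Stage 1 and $x\notin F_2(A)$, then it was covered in Stage 2 during the visit to a class $A'$ with $w(A')\ge w$, and also by a second packet. It received at least
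\[\frac1{2\kappa-w}+\frac1\tau\ge w-\frac{2e}{\tau-1}+\frac1\tau\ge w-e^2.\]
Here we used $1/y\ge2-y$ and $2e/(\tau-1)\le2e/\sqrt\tau\le e^2+1/\tau$.

Finally, if $x\in F_2(A)$, then two packets from Stages 1--4 paid it at least $1/\kappa\ge2-\kappa\ge1-e$.

Demands are at most $1$, so the total payment is at least $D-5\epsilon M$. By~(\ref{paid}) and $a\dim W\le2M$, we get $a(\dim W-\dim V)\ge D-9\epsilon M$. Adding~(\ref{first}) gives~(\ref{goal}).\qed

\setcounter{equation}{0}
\section{Constructions and asymptotic rates}\label{sec_con}
Graphs of large girth were used for cooperative repair in~\cite{rmv}. Expanders were used to obtain large distance with several repair sets in~\cite{tbf}, generic global checks in~\cite{gop}, and nested local codes in~\cite{sak}. In this section we combine these known tools to match the bounds above. Define
\[\Gamma(\sigma,\delta):=\min\{2\sigma,\psi(\sigma,\delta)\}.\]

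\begin{theorem}\label{con_thm}
Let $\tau\ge2$, $\sigma\in(0,1]$, $\delta\in[0,1)$, $\epsilon>0$ and $r\ge r_0(\tau,\sigma,\delta,\epsilon)$. There are arbitrarily long linear codes, over fields that are large in terms of the length, with $(\Theta,\tau,r)$-local correction capability, $\#\Theta\ge\sigma n$, $d\ge\delta n$ and
\[\frac kn\ge1-\delta-\frac{\tau\Gamma(\sigma,\delta)+\epsilon}{r}.\]
If $\tau=2$, then $\Gamma(\sigma,\delta)$ may also be replaced by $3\sigma/2$.
\end{theorem}

Let $R(\sigma,\delta)$ be the upper limit, as $n\to\infty$, of the supremum of $k/n$ over all alphabets and all codes with $(\Theta,\tau,r)$-local correction capability, $\#\Theta\ge\sigma n$ and $d\ge\delta n$. Let $R_{\rm lin}(\sigma,\delta)$ be the same quantity for linear codes.

\begin{corollary}\label{cor_rate}
Fix $\tau\ge2$, $\sigma\in(0,1]$ and $\delta\in[0,1)$, and let $r\to\infty$.

(a) If $\delta\ge\tau^{-2}$, then $R(1,\delta)=1-\delta-2\tau(1-\sqrt\delta)/r+o(1/r)$.

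(b) If $\tau=2$, then $R(\sigma,0)=1-3\sigma/r+o(1/r)$.

(c) If $\tau\ge4$, then $R_{\rm lin}(\sigma,0)=1-2\tau\sigma/r+o(1/r)$.

(d) In all cases,
\[\frac{\tau}{\tau+1}\,\Gamma(\sigma,\delta)-o(1)\le\frac r\tau\left(1-\delta-R(\sigma,\delta)\right)\le\Gamma(\sigma,\delta)+o(1).\]
Parts (a), (b) and (d) also hold for $R_{\rm lin}$.
\end{corollary}

We do not claim the exact first-order term outside the cases (a)--(c). For example, at $\delta=0$ the coefficient of $\tau\sigma/r$ is only shown to lie between $2-1/\tau$ and $2$ for linear codes with $\tau=3$ and for non-linear codes with $\tau\ge3$.

\subsubsection*{Proof of Theorem~\ref{con_thm}}
We first reduce the problem to choosing local checks. Let $H$ be a matrix of checks on $n$ positions and let $e:=\lceil\delta n\rceil$. Let $\nu$ be the largest dimension of a subspace of the row space of $H$ that vanishes on some set of $e$ positions. Any $e$ columns of $H$ have rank at least $\operatorname{rank}H-\nu$. Over a large enough field, we can therefore append $e-\operatorname{rank}H+\nu$ generic rows so that any $e$ columns become independent. The resulting code keeps the repair properties given by $H$, and it has $d>e$ and
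\begin{equation}\label{generic}
k\ge n-e-\nu .
\end{equation}
Put $\ell:=\lfloor r/\tau\rfloor+1$, so that $1/\ell\le\tau/r$. It remains to find $H$ with $\nu\le(\Gamma+o(1))n/\ell$ as $\ell\to\infty$.

Fix $3\le D\le\ell$. Consider a uniformly random $D$-regular graph on an even number $m\to\infty$ of vertices. Its second eigenvalue is at most $2\sqrt{D-1}+o(1)$ with probability tending to one~\cite{fri,bor}. It has no cycle of length at most $\tau$ with probability tending to a positive limit~\cite{bol}. So for arbitrarily large $m$ there is such a graph with girth greater than $\tau$ and second eigenvalue at most $2\sqrt D$. In it, a vertex set $I$ of size $\xi m$ spans at most $D\xi^2m/2+\sqrt Dm$ edges.

The positions are the edges, which form $\Theta$, together with $\ell-D$ \emph{pendant} positions attached to each vertex. Each vertex gives one check: its $\ell$ symbols sum to zero. Any $\tau$ edges form a forest, and can be recovered by repeatedly using the check at a leaf. This needs at most $\tau(\ell-1)\le r$ other positions.

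To obtain the term $2\sigma$, take $D=\ell$ and add unconstrained positions until $n=\lfloor\#\Theta/\sigma\rfloor$. Then $\nu\le m=2\#\Theta/\ell\le2\sigma(n+1)/\ell$.

To obtain the term $\psi(\sigma,\delta)$, take $D=\lceil2\sigma\ell/(1+\sigma)\rceil$. Then $\sigma':=\#\Theta/n$ satisfies $\sigma\le\sigma'\le\sigma+O(1/\ell)$, and we have $mD/2=\sigma'n$ and $m\ell=(1+\sigma')n$.

Let $E$ be a set of $e$ positions, and consider the spanning subgraph formed by the edges in $E$. Suppose that a combination of the checks vanishes on $E$. On each component, its coefficients are determined by any one of them, and they are zero if the component has a pendant position in $E$. At most $m/\sqrt\ell$ components have more than $\sqrt\ell$ vertices. Let $I$ be the union of those other components that have no pendant position in $E$, and write $\#I=\xi m$. The combinations vanishing on $E$ then have dimension at most $(\xi+\ell^{-1/2})m$.

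At least $\left((1+\sigma')\xi-\sigma'\xi^2\right)n-\sqrt\ell\,m$ positions are attached to vertices of $I$, and at most $\sqrt\ell\,m$ of them lie in $E$. Since $m\le2n/\ell$, it follows that
\[\delta\le\frac{\#E}{n}\le(1-\xi)(1-\sigma\xi)+\frac4{\sqrt\ell}.\]
Hence $(1+\sigma)\xi\le\psi(\sigma,\delta)+o(1)$ uniformly in $E$, and $\nu\le(\psi(\sigma,\delta)+o(1))n/\ell$.

For $\tau=2$, split $\Theta$ into groups of $2\ell$ positions, and split each group into two halves. Each group gets three checks: the sum over each half, and a sum over the whole group with distinct coefficients. Two erasures in different halves are recovered from the sums over those halves. Two erasures in the same half are recovered from the rest of their group. In both cases $2\ell-2\le r$ positions are used. Adding unconstrained positions as before gives $\nu\le3\sigma(n+1)/(2\ell)$. In each case~(\ref{generic}) completes the proof.\qed

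\subsubsection*{Proof of Corollary~\ref{cor_rate}}
All lower bounds on the rate come from the linear codes of Theorem~\ref{con_thm}, where $\Gamma(1,\delta)=2(1-\sqrt\delta)$ and $\Gamma(\sigma,0)=2\sigma$. The upper bound in (c) is Theorem~\ref{lin_thm}. The other upper bounds follow from Theorem~\ref{main_thm} and $\tau/(r+\tau^2)=\tau/r+O(r^{-2})$, as follows.

For (a) we use $\Lambda_1$. For (b) we use $\Lambda(\sigma,0)=(2-1/\tau)\sigma$. For (d), put $s=(\sigma-1/\tau)_+$. The root $x$ in the definition of $\psi$ does not decrease when $\sigma$ is lowered to $s$. So
\[\psi(s,\delta)\ge\frac{1+s}{1+\sigma}\,\psi(\sigma,\delta)\ge\frac{\tau}{\tau+1}\,\psi(\sigma,\delta).\]
Also $2-1/\tau\ge2\tau/(\tau+1)$. Hence $\Lambda\ge\tau\Gamma/(\tau+1)$.\qed

\end{document}
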